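# A Sharp Threshold for Recovering a Regular Subgraph Planted in an Unweighted Expander

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-random model of Khanna and Louis for the Densest $k$-subgraph problem, an arbitrary $d$-regular graph on $k$ vertices is joined to an arbitrary $(D,\lambda)$-expander by random edges of density $\delta d/k$. An adversary may then delete any edge that is not inside the planted set. Their algorithm recovers most of the planted set when $d$ is sufficiently larger than $\lambda$.

We ask whether $\lambda$ is the true threshold, and answer this for unweighted graphs of polynomial degree. Let $\lambda=c\sqrt{D-1}$ with $c>2$ fixed. Let $D$ and $k$ be powers of $n$ with $k\gg\sqrt D$ and $n/D^{(\ell+1)/2}\ll k\ll n/D^{\ell/2}$ for an integer $\ell\ge1$. We show that exact recovery has a sharp threshold at $(1-\delta)d=t_\ell(c)\sqrt D$, for explicit constants $t_\ell(c)$. As $c\to2$, these constants become $2,\sqrt3,\frac32,\sqrt2,\frac43,\dots$ and decrease to $1$. Above the threshold, one degree-four semidefinite program recovers the planted set exactly, for every $\ell$. Below it, no algorithm can, whatever its running time. In the same range of parameters, the largest average degree that $k$ vertices can induce in a $(D,\lambda)$-expander is $(t_\ell(c)+o(1))\sqrt D$. This sharpens a bound of Kahale.

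## 1 Introduction

The input to the Densest $k$-subgraph problem (DkS) is a graph $G=(V,E)$ on $n$ vertices and an integer $k$, and the goal is to find $k$ vertices that span as many edges as possible. Its worst-case approximability is poorly understood. Bhaskara et al. [BCC+10] achieve a ratio of $O(n^{1/4+\varepsilon})$, and Manurangsi [Man17] rules out almost polynomial ratios under the exponential time hypothesis.

Khanna and Louis [KL20] looked for tractable instances by planting a dense subgraph next to an adversarially chosen expander, which we call the host. Their analysis uses the host only through the expander mixing lemma, so it requires the planted degree $d$ to exceed the second eigenvalue $\lambda$ of the host. Is this requirement a property of the model or of the analysis? How small can $d$ be before the planted set is lost?

We determine the answer, including the leading constant, for unweighted instances with polynomial parameters. It depends on $k$ through a step function, and it can be as small as about $\lambda/2$. Moreover, the thresholds for polynomial time algorithms and for unrestricted algorithms coincide.

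### 1.1 The model and our results

All graphs are simple and unweighted. A *$(D,\lambda)$-expander* is a $D$-regular graph whose adjacency eigenvalues, apart from one copy of $D$, have absolute value at most $\lambda$. We write $D$ for the parameter called $d'$ in [KL20].

**Definition 1.1** (DkSExpReg$(n,k,d,\delta,D,\lambda)$ of [KL20], with unit weights). An adversary, who may use randomness and sees the outcome of each step, builds an instance as follows.

1. It chooses $S\subset V$ with $|S|=k$. Each pair in $S\times(V\setminus S)$ then becomes an edge independently with probability $p=\delta d/k$.
2. It places a $d$-regular graph on $S$.
3. It places a $(D,\lambda)$-expander $H$ on $V\setminus S$.
4. It deletes any subset of the edges from steps 1 and 3.

The algorithm receives the resulting graph $G$, together with $k$ and $d$.

**Definition 1.2** (The constants $t_\ell$). For $c\ge2$, let $R_0=c$ and $R_{j+1}=c-1/R_j$. For $\ell\ge1$, let
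$$t_\ell(c)=\sqrt{R_{\lfloor \ell/2\rfloor}\,R_{\lfloor(\ell-1)/2\rfloor}}.$$

The sequence $t_\ell(c)$ decreases strictly from $t_1(c)=c$ to $(c+\sqrt{c^2-4})/2$.

**Definition 1.3** (Polynomial regime). Fix constants $c\ge2$, $\tau>0$, $\delta\in[0,1)$, $\beta\in(0,1)$ and $\alpha\in(\beta/2,\,1-\beta/2)$, such that $2(1-\alpha)/\beta$ is not an integer. Let $n\to\infty$ with
$$k=n^{\alpha+o(1)},\qquad D=n^{\beta+o(1)},\qquad \lambda=c\sqrt{D-1},\qquad d=(\tau+o(1))\sqrt D,$$
where $dk$ and $D(n-k)$ are even. Set $\ell=\lfloor 2(1-\alpha)/\beta\rfloor\ge1$.

**Theorem 1.4** (Informal version of Theorems 2.1 and 3.1). *Consider* DkSExpReg *in the polynomial regime.*

*(a) If $(1-\delta)\tau>t_\ell(c)$, a deterministic polynomial time algorithm outputs exactly $S$ with high probability. The exponent of its running time is an absolute constant.*

*(b) If $c>2$ and $(1-\delta)\tau<t_\ell(c)$, there is an adversary against which no algorithm finds a $k$-set containing $(1-o(1))k$ vertices of $S$ with probability above $1/2+o(1)$.*

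*(c) If $c>2$ and $\tau<t_\ell(c)$, no algorithm can guarantee even a constant fraction of $S$.*

At the Ramanujan value $c=2$, the first steps are as follows.

| Range of $n/k$ | $(D^{1/2},D)$ | $(D,D^{3/2})$ | $(D^{3/2},D^2)$ | $(D^2,D^{5/2})$ | $(D^{5/2},D^3)$ |
|---|---|---|---|---|---|
| $\ell$ | 1 | 2 | 3 | 4 | 5 |
| $t_\ell(2)$ | $2$ | $\sqrt3$ | $3/2$ | $\sqrt2$ | $4/3$ |

For comparison, the analysis in [KL20] needs $(1-6\delta)d\ge\lambda+\Omega(\sqrt{np})$, and it recovers most of $S$. Part (a) replaces $\lambda$ and the factor $6$ by their optimal values, removes the term $\sqrt{np}$, and recovers all of $S$.

**Remark 1.5.** The model of [KL20] also allows weighted hosts, and these do not permit recovery below $\lambda$. Suppose that $k$ divides $n$. Cover $V\setminus S$ by disjoint copies of $G[S]$, and give all other pairs in $V\setminus S$ the common weight $\omega\le1$ that makes every degree $D$. The nontrivial eigenvalues have absolute value at most $(1-\omega)d+\omega\le d$. After deletions, only the identical copies remain. Our restriction to unweighted graphs is therefore needed.

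#### Other results

The same constants solve an extremal problem about expanders.

**Theorem 1.6** (Proved in Sections 2.3 and 3.2). *In the polynomial regime, every set of at most $k$ vertices in a $(D,\lambda)$-expander on $n-k$ vertices induces average degree at most $(t_\ell(c)+o(1))\sqrt D$. For every $c>2$, the constant $t_\ell(c)$ is best possible.*

The basic semidefinite program (SDP) of [KL20] does not reach this threshold. On vertex-transitive hosts with $k\ge 2D^j$, it has a solution that vanishes on $S$ and beats the planted solution whenever $\tau<2\cos\frac{\pi}{j+2}$ (Appendix B).

**Remark 1.7.** We leave three cases open. We do not determine the constant when $2(1-\alpha)/\beta$ is an integer. Our lower bounds hold for every $c>2$, but we do not construct exactly Ramanujan hosts. Finally, we do not determine how much of $S$ can be recovered when $t_\ell(c)<\tau<t_\ell(c)/(1-\delta)$.

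### 1.2 Notation

We write $U=V\setminus S$, $N=n-k$ and $q=D-1$. The adjacency matrix of a graph $F$ is $A_F$, and $A=A_H$ always refers to the host *before* deletions. We use $\mathbf 1$ for the all-ones vector, $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean and spectral norms. Thus $\|A-\frac DNJ\|\le\lambda$. A walk $u_0,\dots,u_j$ is *non-backtracking* if $u_{i+1}\ne u_{i-1}$ for all $i$.

Let $P_{-1}=0$, $P_0=1$ and $P_{j+1}=cP_j-P_{j-1}$. Then $P_j$ is the characteristic polynomial of the path on $j$ vertices evaluated at $c$, and $R_j=P_{j+1}/P_j$. By induction, $R_j$ is decreasing and
$$1\le c-1\le R_j\le c.$$
In particular, $P_j$ is nondecreasing.

### 1.3 Related Work

**Planted and semi-random models.** Monotone adversaries for planted problems were studied by Feige and Kilian [FK01], and adversarial expander hosts by David and Feige [DF16] for coloring. Bhaskara et al. [BCC+10] gave the spectral bound on the SDP value that [KL20] applies to the host. Exact recovery was later obtained in related semi-random models, for cliques by Khanna [Kha20] and for bipartite subgraphs by Kumar, Louis and Paul [KLP22]. We are not aware of an earlier algorithm for Definition 1.1 that works for all $d$-regular planted graphs with $d<\lambda$, or of a matching lower bound.

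**Small sets in expanders.** Kahale [Kah95] proved that, for $\lambda\ge2\sqrt q$, sets of at most $N/D^L$ vertices induce average degree at most
$$\Big(1+\tfrac\lambda2+\sqrt{\tfrac{\lambda^2}4-q}\Big)\big(1+O(1/L)\big).$$
To leading order, the first factor is $\lim_\ell t_\ell(c)\sqrt D$. So the factor-two improvement over the mixing lemma for very small sets in Ramanujan graphs is due to Kahale. When $D$ is polynomial, $L$ is a constant and this bound leaves the leading constant undetermined. Theorem 1.6 supplies that constant. The upper bounds for $\ell=1$ and $\ell=2$ also follow from the standard estimates on $\mathbf 1_X^TA\mathbf 1_X$ and $\|A\mathbf 1_X\|^2$.

Hsieh, McKenzie, Mohanty and Paredes [HMMP24] extended Kahale's bound to biregular graphs and to the non-backtracking spectral radius of subgraphs. They extend a function from the subgraph along attached trees. Our test vectors use this idea, which goes back to Nilli [Nil91] and Kahale. Kunisky and Yu [KY24] gave conditional evidence that, for certain constant degrees, Kahale's bounds are the best efficiently certifiable ones on random regular graphs.

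**Expanders with bad subsets.** Kamber and Kaufman [KK22] showed that Kahale's limiting bound is attained by Ramanujan graphs of infinitely many constant degrees. Attaching a small graph to a large expander through trees is a technique from [Kah95, AGS21, MM21]. In our setting there is room for only a bounded number of tree levels. The answer depends on how the last level is attached, and this is the new part of our construction. We analyze it with the matrix concentration theory of [BBvH23, BvH24].

### 1.4 SDP formulation

We use a degree-four relaxation in the style of Lasserre [Las01] and Sherali and Adams [SA90]. Its variable is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four in $(x_u)_{u\in V}$, taken modulo $x_u^2=x_u$. Such a functional is described by $O(n^4)$ numbers. Let $\mathcal L=\{1\}\cup\{x_u,\,1-x_u:u\in V\}$.

**SDP 1.8.** Maximize $\sum_{u\in V}\tilde{\mathbb E}[x_u]$ subject to $\tilde{\mathbb E}[1]=1$ and
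$$\tilde{\mathbb E}[f^2]\ge0\qquad\text{for all $f$ of degree at most }2,\tag{1}$$
$$\tilde{\mathbb E}[z_1z_2z_3z_4]\ge0\qquad\text{for all }z_1,\dots,z_4\in\mathcal L,\tag{2}$$
$$\tilde{\mathbb E}\Big[z_1z_2\,x_u\Big(\sum_{v:\,uv\in E}x_v-d\Big)\Big]\ge0\qquad\text{for all }z_1,z_2\in\mathcal L,\ u\in V,\tag{3}$$
$$\tilde{\mathbb E}\Big[x_u\Big(k-\sum_{v\in V}x_v\Big)\Big]\ge0\qquad\text{for all }u\in V.\tag{4}$$

This relaxes the search for a largest set of at most $k$ vertices that induces minimum degree at least $d$. Evaluation at $\mathbf 1_S$ is feasible and has value $k$. The program does not depend on $D$, $\lambda$, $\delta$ or $\ell$.

Let $\mathcal C$ be the cone of nonnegative combinations of products $z_1z_2$ with $z_1,z_2\in\mathcal L$. By (2), $\tilde{\mathbb E}[fg]\ge0$ for all $f,g\in\mathcal C$.

### 1.5 Proof Overview

We show that every feasible solution of SDP 1.8 vanishes outside $S$. A vertex of $U$ has at most about $\delta d$ neighbors in $S$. The part of the solution on $U$ therefore behaves like a subset of the host with minimum degree $(1-\delta)d$ (Lemma 2.3).

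To rule out such a subset, we test the spectrum of $H$ against vectors that count non-backtracking walks leaving it (Proposition 2.5). We ask only that the *first* step of a walk leaves the subset. The counts then obey an exact three-term recurrence, and they are quadratic in $x$ however long the walks are. This is why degree four suffices for every $\ell$. The walks may use deleted edges, since they appear only in the analysis. The trivial eigenvalue of $H$ limits the sum of the depths of our two test vectors to $\ell-1$, which produces the steps.

For the lower bound, we hide a graph of degree almost $t_\ell(c)\sqrt D$ in an expander (Proposition 3.2). We grow trees of depth $\lfloor\ell/2\rfloor$ from its vertices, and join each remaining vertex to almost exactly the same number of leaves. This balance decouples the vectors that are constant on each level from the rest of the graph. When $\ell$ is even, we also make the leaves slightly less likely to be adjacent to each other. The spectrum is then governed by a small tridiagonal matrix whose norm reaches $c$ exactly at $t_\ell(c)$. The adversary uses the hidden graph as a twin of all or part of $S$.

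## 2 Analysis of DkSExpReg

Throughout this section, $D\ge5$, $c\ge2$ and $\lambda=c\sqrt q$. For an integer $\ell\ge1$, define
$$\Theta_\ell=\frac{t_\ell(c)\sqrt q+9kD^{(\ell+1)/2}/N}{1-q^{-1/2}}.$$

**Theorem 2.1** (Formal version of Theorem 1.4(a)). *Let $S$ be a set of $k$ vertices in a graph $G$. Suppose that*

- *$G[S]$ has minimum degree at least $d$;*
- *every vertex of $U$ has at most $b$ neighbors in $S$;*
- *$G[U]$ is a subgraph of a $(D,\lambda)$-expander $H$ with vertex set $U$.*

*If $d-b\ge\Theta_\ell+1$ for some $\ell\ge1$, then Algorithm 1 outputs $S$ in polynomial time. In the polynomial regime with $(1-\delta)\tau>t_\ell(c)$, these hypotheses hold with probability at least $1-1/n$ for large $n$.*

### 2.1 Edges between $S$ and $V\setminus S$

The next lemma is our only use of the randomness in the model.

**Lemma 2.2.** *With probability at least $1-1/n$, every vertex of $U$ has at most $\delta d+2\sqrt{\delta d\log n}+2\log n$ neighbors in $S$.*

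*Proof.* Before deletions, this number is binomial with mean $\delta d$. By Bernstein's inequality it exceeds the stated bound with probability at most $n^{-2}$. Take a union bound over $U$. ∎

From now on, $x$ denotes the vector $(x_u)_{u\in U}$.

**Lemma 2.3.** *Under the hypotheses of Theorem 2.1, every feasible $\tilde{\mathbb E}$ satisfies*
$$\tilde{\mathbb E}\big[f\,x_u\big((Ax)_u-(d-b)\big)\big]\ge0\quad\text{for all }f\in\mathcal C,\ u\in U,$$
*and* $\tilde{\mathbb E}[(\mathbf 1^Tx)^2]\le k\,\tilde{\mathbb E}[\mathbf 1^Tx]$.

*Proof.* Let $b_u\le b$ be the number of neighbors of $u$ in $S$. The polynomial $x_u((Ax)_u-(d-b))$ equals
$$x_u\Big(\sum_{v:\,uv\in E}x_v-d\Big)+\sum_{v:\,uv\in E(H)\setminus E}x_ux_v+\sum_{v\in S:\,uv\in E}x_u(1-x_v)+(b-b_u)x_u.$$
Multiply by $f$, and apply (3) to the first term and (2) to the others. For the second claim, sum (4) over $u\in U$ and use $\tilde{\mathbb E}[x_ux_v]\ge0$ for $v\in S$. ∎

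### 2.2 Edges in $V\setminus S$

We treat two settings at once.

- **Setting I.** The $x_u$ are the variables of SDP 1.8, $\tilde{\mathbb E}$ is feasible, and $w=x$.
- **Setting II.** The vector $x$ is the indicator of a set $X\subseteq U$, $w$ is a nonnegative real vector supported on $X$, and $\tilde{\mathbb E}$ is the identity map.

Define vectors indexed by $U$ by $y_0=w$ and, for $j\ge1$,
$$y_j(v)=\sum_{u_0,u_1,\dots,u_j=v}w_{u_0}(1-x_{u_1}),$$
where the sum is over non-backtracking walks in $H$. In Setting I, every entry of every $y_j$ lies in $\mathcal C$.

**Lemma 2.4.** *We have*
$$Ay_0=y_1+x\circ Aw,\qquad Ay_1=y_2+Dw-(Ax)\circ w,\qquad Ay_j=y_{j+1}+qy_{j-1}\quad(j\ge2).$$
*Also, $\mathbf 1^Ty_j=q^{j-1}(D\,\mathbf 1^Tw-w^TAx)$ for $j\ge1$.*

*Proof.* The first identity says that $y_1(v)=(1-x_v)(Aw)_v$. For $j\ge1$, the entry $(Ay_j)(v)$ is a sum over walks of length $j$ followed by one more step to $v$. The terms in which this step does not backtrack give $y_{j+1}(v)$. The remaining terms have $u_{j-1}=v$. For $j=1$ they sum to $w_v(D-(Ax)_v)$. For $j\ge2$, the weight does not depend on the $q$ choices of $u_j$, so they sum to $qy_{j-1}(v)$. The last identity holds because each directed edge starts $q^{j-1}$ non-backtracking walks of length $j$. ∎

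The following proposition is the main estimate. Fix $\ell\ge1$, write $t=t_\ell(c)$, and let
$$z=x\circ Aw-q^{-1/2}(Ax)\circ w-t\sqrt q\,w.$$

**Proposition 2.5.** *In both settings, there is a vector $y=w+\sum_{j\ge1}\gamma_jy_j$, with finitely many nonzero coefficients $\gamma_j\ge0$, such that*
$$\tilde{\mathbb E}[y^Tz]\le\frac{9D^{(\ell+1)/2}}{N}\;\tilde{\mathbb E}\big[(\mathbf 1^Tw)^2\big].$$

*Proof.* Write $f\trianglerighteq g$ if $f-g$ is a nonnegative combination of the vectors $y_j$ $(j\ge0)$ and $(Ax)\circ w$. In Setting I, the entries of such a difference lie in $\mathcal C$. In Setting II, they are nonnegative numbers.

*Step 1: one sequence of coefficients.* For $m\ge0$, let $a_j=q^{-j/2}P_{m-j}/P_m$ for $0\le j\le m$, and $a_j=0$ for $j>m$. Then $a_0=1$ and $0\le a_j\le q^{-j/2}$. The recurrence for $P_j$ gives
$$a_{j-1}+qa_{j+1}\ge\lambda a_j\qquad(j\ge1),$$
with equality for $j\le m$. Moreover,
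$$\lambda-Da_1\le\lambda-qa_1=\sqrt q\,(c-P_{m-1}/P_m)=\sqrt q\,R_m.$$
Let $\Phi_m=\sum_{j\text{ even}}a_jy_j$ and $\Psi_m=\sum_{j\text{ odd}}a_jy_j$. By Lemma 2.4,
$$A\Phi_m-\lambda\Psi_m\trianglerighteq x\circ Aw,\qquad A\Psi_m-\lambda\Phi_m\trianglerighteq-a_1\,(Ax)\circ w-\sqrt q\,R_m\,w.\tag{5}$$

*Step 2: two test vectors.* Take $m=\lfloor\ell/2\rfloor$ and $m'=\lfloor(\ell-1)/2\rfloor$, with coefficient sequences $a_j$ and $a'_j$. Put $\kappa=R_m^{-1/2}$ and $\kappa'=R_{m'}^{-1/2}$, so that $\kappa'\le\kappa\le\sqrt2\,\kappa'$. Define
$$\varphi=\kappa\Phi_m+\kappa'\Psi_{m'},\qquad\psi=\kappa\Psi_m+\kappa'\Phi_{m'}.$$
We have
$$\kappa'R_{m'}=\kappa t,\qquad\kappa R_m=\kappa't,\qquad\kappa'a'_1\le\kappa q^{-1/2},\qquad\kappa a_1\le\kappa'q^{-1/2}.$$
The first three relations are immediate, and so is the fourth when $m=m'$. When $m=m'+1$, we have $a_1=1/(\sqrt q\,R_{m'})$, so $\kappa a_1=\kappa'/(t\sqrt q)$, and $t\ge1$. Hence (5) gives
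$$A\varphi-\lambda\psi\trianglerighteq\kappa z,\qquad A\psi-\lambda\varphi\trianglerighteq\kappa'z.$$
Let $y=(\kappa\psi+\kappa'\varphi)/(2\kappa\kappa')$, which has the required form. Take inner products of the last two relations with $\psi$ and $\varphi$ respectively, and add. Using (2) in Setting I, we get
$$2\kappa\kappa'\,\tilde{\mathbb E}[y^Tz]\le\tilde{\mathbb E}\big[2\psi^TA\varphi-\lambda\varphi^T\varphi-\lambda\psi^T\psi\big].\tag{6}$$

*Step 3: expansion.* Since $\|A-\frac DNJ\|\le\lambda$, the quadratic form
$$\lambda\varphi^T\varphi+\lambda\psi^T\psi-2\psi^T\big(A-\tfrac DNJ\big)\varphi$$
is a sum of squares of linear forms in $(\varphi,\psi)$. In Setting I these linear forms have degree at most two in $x$, so (1) applies. Together with (6), this yields
$$\kappa\kappa'\,\tilde{\mathbb E}[y^Tz]\le\frac DN\,\tilde{\mathbb E}\big[(\mathbf 1^T\varphi)(\mathbf 1^T\psi)\big].\tag{7}$$

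*Step 4: the trivial eigenvalue.* Let $h$ and $h'$ be the largest indices $j$ for which $y_j$ occurs in $\varphi$ and $\psi$ respectively. If $m=m'+1$, then $y_m$ occurs in only one of the two vectors. In all cases, therefore, $h+h'\le m+m'=\ell-1$. Since $q\ge4$,
$$\kappa\,\frac Dq\sum_{j=0}^hq^{j/2}\le\tfrac52\,\kappa\,q^{h/2}.$$
By the last identity of Lemma 2.4, both $\mathbf 1^T\varphi$ and $\frac52\kappa q^{h/2}\,\mathbf 1^Tw-\mathbf 1^T\varphi$ lie in $\mathcal C$ in Setting I, and are nonnegative in Setting II. The same holds for $\psi$, with $h'$ in place of $h$. Consequently,
$$\tilde{\mathbb E}\big[(\mathbf 1^T\varphi)(\mathbf 1^T\psi)\big]\le\tfrac{25}4\kappa^2q^{(\ell-1)/2}\,\tilde{\mathbb E}\big[(\mathbf 1^Tw)^2\big]\le9\kappa\kappa'D^{(\ell-1)/2}\,\tilde{\mathbb E}\big[(\mathbf 1^Tw)^2\big].$$
Substituting this into (7) finishes the proof. ∎

### 2.3 Putting things together

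> **Algorithm 1: Recovering the planted set.**
>
> *Input:* a graph $G$ and integers $k,d$.
>
> 1. Solve SDP 1.8.
> 2. Return $\mathcal Q=\{u\in V:\tilde{\mathbb E}[x_u]>1/2\}$.

*Proof of Theorem 2.1.* Let $\tilde{\mathbb E}$ be feasible, and set $g=(1-q^{-1/2})(d-b)-t\sqrt q$. The hypothesis $d-b\ge\Theta_\ell+1$ gives
$$g\ge9kD^{(\ell+1)/2}/N+\tfrac12.$$
In Setting I,
$$z_u=(1-q^{-1/2})\,x_u\big((Ax)_u-(d-b)\big)+g\,x_u.$$
Let $y$ be as in Proposition 2.5. Both $y_u$ and $y_u-x_u$ lie in $\mathcal C$. Lemma 2.3 and Proposition 2.5 therefore give
$$g\,\tilde{\mathbb E}[\mathbf 1^Tx]\le g\,\tilde{\mathbb E}[y^Tx]\le\tilde{\mathbb E}[y^Tz]\le\frac{9kD^{(\ell+1)/2}}N\,\tilde{\mathbb E}[\mathbf 1^Tx].$$
Hence $\tilde{\mathbb E}[x_u]=0$ for all $u\in U$. The optimum is at least $k$, and $\tilde{\mathbb E}[x_u]\le1$ for every $u$. So every optimal solution has $\tilde{\mathbb E}[x_u]=1$ on $S$, and $\mathcal Q=S$.

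It is enough to solve the SDP approximately. The hypothesis forces $c\le n+1$ and $D^{(\ell+1)/2}\le n^2$. Our derivation of $\frac12\tilde{\mathbb E}[\mathbf 1^Tx]\le0$ is thus a nonnegative combination of constraints whose coefficients have total size $n^{O(1)}$. Suppose that feasibility and optimality hold up to error $n^{-C}$, for a large absolute constant $C$. Then $\tilde{\mathbb E}[\mathbf 1^Tx]=o(1)$, and $\tilde{\mathbb E}[x_u]=1-o(1)$ for $u\in S$. The ellipsoid method achieves this accuracy in polynomial time.

Finally, in the polynomial regime $\alpha+\ell\beta/2<1$, so $\Theta_\ell=(t_\ell(c)+o(1))\sqrt D$. By Lemma 2.2 we may take $b=(\delta\tau+o(1))\sqrt D$. Thus $d-b\ge\Theta_\ell+1$ for large $n$ when $(1-\delta)\tau>t_\ell(c)$. ∎

Setting II gives the upper bound in Theorem 1.6, in a form that holds for all parameters.

**Corollary 2.6.** *In a $(D,\lambda)$-expander on $N$ vertices, every nonempty set $X$ of at most $k$ vertices induces average degree at most $\min_{\ell\ge1}\Theta_\ell$.*

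*Proof.* Let $\sigma$ be the average degree of $H[X]$. The symmetric matrix $A_{H[X]}-q^{-1/2}\operatorname{diag}(\deg_{H[X]})$ has nonnegative off-diagonal entries. By the Perron–Frobenius theorem, its largest eigenvalue $\mu$ has a nonnegative eigenvector $w$. Testing the all-ones vector gives $\mu\ge(1-q^{-1/2})\sigma$.

For this $w$ we have $z=(\mu-t\sqrt q)w$. If $\mu\le t\sqrt q$, we are done. Otherwise, Proposition 2.5 and the Cauchy–Schwarz inequality give
$$(\mu-t\sqrt q)\|w\|^2\le y^Tz\le\frac{9kD^{(\ell+1)/2}}N\|w\|^2,$$
and again $\sigma\le\Theta_\ell$. ∎

## 3 Matching Lower Bounds

In this section we work in the polynomial regime with $c>2$. An algorithm is any map, possibly randomized, from the input to a set $\mathcal Q$ of $k$ vertices.

**Theorem 3.1** (Formal version of Theorem 1.4(b) and (c)).

*(a) If $\tau<t_\ell(c)$, then for every $\varepsilon>0$ and large $n$ there is an adversary against which every algorithm has $\mathbb E|\mathcal Q\cap S|\le\varepsilon k$.*

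*(b) If $(1-\delta)\tau<t_\ell(c)$, then there are a constant $\varepsilon>0$ and an adversary against which every algorithm has $\Pr[\,|\mathcal Q\cap S|>(1-\varepsilon)k\,]\le1/2+o(1)$.*

### 3.1 Hiding dense subgraphs in an expander

**Proposition 3.2.** *Fix an integer $M\ge1$ and a constant $0<\tau_0<t_\ell(c)$. Let $K=n^{\alpha+o(1)}$ and $d_0=(\tau_0+o(1))\sqrt D$ be integers with $Kd_0$ even. For large $n$, there are a $d_0$-regular graph $F$ on $K$ vertices and a $(D,\lambda)$-expander on $N$ vertices that contains $M$ vertex-disjoint copies of $F$.*

We use two tools. The first lets us work with approximately regular graphs, and is proved in Appendix A. Let $\Gamma=I-J/N$.

**Lemma 3.3.** *Let $D=N^{\beta+o(1)}$ with $0<\beta<1$ and $ND$ even, and let $D_1=D-\lceil\sqrt D\log^3N\rceil$. Suppose that all degrees of an $N$-vertex graph $H_0$ are $D_1+O(\sqrt D\log N)$. Then, for large $N$, it is contained in a $D$-regular graph $H$ on the same vertices with*
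$$\big\|A_H-\tfrac DNJ\big\|\le\|\Gamma A_{H_0}\Gamma\|+o(\sqrt D).$$

The second tool is the sharp matrix concentration theorem of Brailovskaya and van Handel [BvH24, Section 2.3.2], combined with Lehner's formula for the norm of the associated free model ([Leh99]; see [BBvH23, Lemma 2.4]).

**Theorem 3.4** ([BvH24, Leh99]). *Let $T$ be a deterministic real symmetric $N\times N$ matrix. Let $Z=\sum_iZ_i$ be a sum of independent, centered, real symmetric random matrices. Suppose that $\|\mathbb EZ^2\|=O(1)$, that $\max_i\|Z_i\|\le N^{-\Omega(1)}$ almost surely, and that the covariance matrix of the entries of $Z$ has norm $N^{-\Omega(1)}$. Then, with probability $1-o(1)$,*
$$\|T+Z\|\le\max_{\pm}\ \inf_{W\succ0}\ \lambda_{\max}\big(W^{-1}\pm T+\mathbb E[ZWZ]\big)+o(1).$$

#### The construction

We first choose $F$. Since $\alpha>\beta/2$, Lemma 3.3 applies with $(K,d_0)$ in place of $(N,D)$. Apply it to an Erdős–Rényi graph of the appropriate density. The Chernoff and matrix Bernstein inequalities [Tro15] then give a $d_0$-regular graph $F$ with
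$$\big\|A_F-\tfrac{d_0}KJ\big\|=O(\sqrt{d_0\log K})=o(\sqrt D).$$

Let $m=\lfloor\ell/2\rfloor$, and let $D_1$ be as in Lemma 3.3 for $(N,D)$. Take $M$ copies of $F$. From each of their vertices, grow a tree of depth $m$ on new vertices, in which every non-leaf has $D_1$ children. Let $V_j$ be the set of vertices at depth $j$. It splits into $M$ *classes* of size $KD_1^j$, one for each copy of $F$. Let $B$ be the set of those among the $N$ vertices that lie in no tree, and put
$$Y=V_m\cup B,\qquad s=KD_1^m,\qquad p_0=D_1/|Y|,\qquad r=p_0s.$$
The inequalities $\ell<2(1-\alpha)/\beta<\ell+1$ give
$$\frac sN=n^{-\Omega(1)},\qquad r=n^{\Omega(1)},\qquad\frac r{\sqrt D}=\begin{cases}n^{-\Omega(1)}&\text{if $\ell$ is odd},\\ n^{\Omega(1)}&\text{if $\ell$ is even}.\end{cases}\tag{8}$$
In particular, the trees fit. We obtain $H_0$ by adding the following edges, with all choices independent.

1. Join each pair in $B$ with probability $p_0$.
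2. For each $v\in B$ and each class of $V_m$, draw a size in $\{\lfloor r\rfloor,\lceil r\rceil\}$ with mean $r$. Join $v$ to a uniformly random subset of the class of that size.
3. If $\ell$ is even, join each pair in $V_m$ with probability $p_0-d_0/s$ when it lies in one class, and with probability $p_0$ otherwise.

In the last step $m\ge1$, so no edge of $F$ is repeated, and $p_0\ge d_0/s$ by (8). Every expected degree is $D_1+O(\sqrt D)$. By Chernoff bounds, all degrees are $D_1+O(\sqrt D\log N)$ with high probability.

#### The expected graph

Let $\Pi_j$ be the orthogonal projection onto vectors that are supported on $V_j$ and constant on each class. Let $Q=I_{V_m}-\Pi_m$. Let $\chi=1$ if $\ell$ is even and $\chi=0$ otherwise. Writing $A_{\rm tr}$ for the adjacency matrix of the tree edges, define
$$T=\frac{A_{\rm tr}+d_0\Pi_0-\chi d_0\Pi_m}{\sqrt D},\qquad Z=\frac{A_{H_0}-\mathbb EA_{H_0}}{\sqrt D}.$$

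**Lemma 3.5.** $\|\Gamma A_{H_0}\Gamma\|\le\sqrt D\,(\|T+Z\|+o(1))$.

*Proof.* The matrix $\mathbb EA_{H_0}$ differs from $\sqrt D\,T+p_0\mathbf 1_Y\mathbf 1_Y^T$ by three terms. The first is a diagonal matrix of norm $O(1)$. The second consists of $M$ disjoint copies of $A_F-\frac{d_0}KJ$. The third occurs only for odd $\ell$, and is the missing block $p_0\mathbf 1_{V_m}\mathbf 1_{V_m}^T$, of norm $Mr$. All three have norm $o(\sqrt D)$. Finally,
$$\|\Gamma\,p_0\mathbf 1_Y\mathbf 1_Y^T\,\Gamma\|=D_1(N-|Y|)/N=O(s/N)=o(1).\qquad∎$$

**Lemma 3.6.** *There is a constant $c_0\in[2,c)$ such that $\pm T+Q\preceq(c_0+o(1))I$ for both signs.*

*Proof.* The symmetric matrices $T$ and $Q$ preserve the span of the class indicators, and hence also its orthogonal complement. Let $f$ lie in the complement, and let $f_j$ be its restriction to $V_j$. The tree edges between consecutive levels form a matrix of norm $\sqrt{D_1}$, so
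$$f^T(\pm T+Q)f\le2\sum_{j<m}\|f_j\|\|f_{j+1}\|+\|f_m\|^2\le2\|f\|^2.$$

On the span of the class indicators, $Q=0$. In the basis of normalized indicators, $T$ consists of $M$ copies of $L+o(1)$, where
$$L=A_{\rm path}+\tau_0\,e_0e_0^T-\chi\tau_0\,e_me_m^T$$
and $A_{\rm path}$ is the adjacency matrix of the path on $\{0,\dots,m\}$. It remains to show that $\|L\|<c$.

Deleting row and column $0$ from $cI-L$ leaves a positive definite matrix, because $c>2$. So $cI-L$ is positive definite if its determinant is positive. Expanding gives
$$\det(cI-L)=\begin{cases}P_{m+1}-\tau_0P_m&\text{if $\ell$ is odd},\\ P_{m+1}-\tau_0^2P_{m-1}&\text{if $\ell$ is even}.\end{cases}$$
In the first case $t_\ell(c)=P_{m+1}/P_m$, and in the second $t_\ell(c)^2=P_{m+1}/P_{m-1}$. The determinant is therefore positive.

For odd $\ell$, we also have $cI+L\succeq cI+A_{\rm path}\succ0$. For even $\ell$, reversing the coordinates and alternating their signs conjugates $L$ to $-L$. Thus $\|L\|<c$ in both cases, and we take $c_0=\max\{2,\|L\|\}$. ∎

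#### The random part

**Lemma 3.7.** *Let $W\succ0$ be block diagonal with respect to $B$ and its complement, equal to the identity on $B$, and of norm $O(1)$. Then*
$$\mathbb E[ZWZ]\preceq I_B+Q+o(1)I.$$
*Moreover, $Z$ satisfies the hypotheses of Theorem 3.4.*

*Proof.* Each independent choice in the construction contributes one centered summand $Z_i$ to $Z$, and $\mathbb E[ZWZ]=\sum_i\mathbb E[Z_iWZ_i]$.

The pairs inside $B$ contribute at most $(p_0|B|/D)I_B\preceq I_B$. The pairs inside $V_m$ contribute a matrix of norm at most $\|W\|Mr/D$, which is $O(s/N)=o(1)$.

A choice in step 2 gives the summand $(e_v\xi^T+\xi e_v^T)/\sqrt D$, where $\xi$ is the centered indicator of the chosen subset. We have $\|\xi\|^2\le2r+1$. Since $e_v^TW\xi=0$ and $W_{vv}=1$,
$$(e_v\xi^T+\xi e_v^T)\,W\,(e_v\xi^T+\xi e_v^T)=(\xi^TW\xi)\,e_ve_v^T+\xi\xi^T.$$
After summing and dividing by $D$, the first terms have norm $O(r/D)=o(1)$. For the second terms, the indicator of a uniform $a$-subset of an $s$-set has covariance $\frac as\cdot\frac{s-a}{s-1}\,(I-J/s)$. Here the size $a\ge1$ has mean $r$ and variance at most $1$. So, on the class in question,
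$$\mathbb E[\xi\xi^T]\preceq p_0(I-J/s)+J/s^2.\tag{9}$$
Summing over $v$ and over the classes, and dividing by $D$, gives at most
$$\frac{|B|}D\Big(p_0Q+\frac{\Pi_m}s\Big)\preceq Q+\frac{\Pi_m}r.$$
Since $r\to\infty$, this proves the first claim.

Taking $W=I$ gives $\|\mathbb EZ^2\|=O(1)$. Each summand has norm $O(\sqrt{r/D})=n^{-\Omega(1)}$. Different summands occupy disjoint sets of entries, so the covariance matrix of the entries of $Z$ is block diagonal. Each block has norm $O(1/D)$, by (9) for step 2 and directly for single edges. ∎

*Proof of Proposition 3.2.* Fix $c_1\in(c_0,c)$. For each sign, let $W$ be the identity on $B$ and $(c_1I\mp T-Q)^{-1}$ on the tree vertices. By Lemma 3.6, $W\succ0$ and $\|W\|=O(1)$. The matrix $W^{-1}\pm T+Q+I_B$ equals $c_1I$ on the tree vertices and $2I$ on $B$.

Lemma 3.7 and Theorem 3.4 now give $\|T+Z\|\le c_1+o(1)$ with high probability. By Lemmas 3.5 and 3.3, $H_0$ extends to a $D$-regular graph $H$ with
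$$\big\|A_H-\tfrac DNJ\big\|\le(c_1+o(1))\sqrt D\le c\sqrt{D-1}.\qquad∎$$

### 3.2 Putting things together

*Proof of Theorem 1.6.* The upper bound is Corollary 2.6, since $\Theta_\ell=(t_\ell(c)+o(1))\sqrt D$. For the lower bound, apply Proposition 3.2 with $M=1$, $K=k$, $d_0$ even, and $\tau_0$ arbitrarily close to $t_\ell(c)$. ∎

*Proof of Theorem 3.1.* In both parts, the adversary begins by labelling the vertices with a secret, uniformly random permutation. This does not change the law of the random edges given $S$. It has the following effect. If an automorphism of the constructed graph maps $S$ to $S'$, then the labelled pairs $(G,S)$ and $(G,S')$ have the same distribution. Hence so do $|\mathcal Q\cap S|$ and $|\mathcal Q\cap S'|$.

(a) Apply Proposition 3.2 with $K=k$, $d_0=d$ and $M\ge1/\varepsilon$. The adversary places $F$ on $S$ and uses the resulting expander as the host. It deletes every edge outside the $M+1$ copies of $F$. Any two copies are exchanged by an automorphism, so $\mathbb E|\mathcal Q\cap S|\le k/(M+1)$.

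(b) If $\tau<t_\ell(c)$, this follows from (a) by Markov's inequality. Otherwise $\delta>0$. Choose constants $\tau_0$ and $\eta\in(0,1/4)$ with
$$(1-\delta)\tau<\tau_0<t_\ell(c),\qquad\tau-\tau_0<(1-\eta)\delta\tau.$$
Let $d_0=\lfloor\tau_0\sqrt D\rfloor$ and $b=d-d_0>0$, and let $K=(\eta+o(1))k$ be even. Before the random edges are drawn, fix sets $S_1\subset S$ and $S_2\subset U$ of size $K$. Let $C=S\setminus S_1$.

By Chernoff bounds, with probability $1-o(1)$ every vertex of $S_2$ has at least $b$ neighbors in $C$, and every vertex of $C$ has at most $d/2$ neighbors in $S_2$. On this event, the adversary does the following.

- It takes a host from Proposition 3.2 with a copy of $F$ on $S_2$, and deletes all other host edges.
- It keeps exactly $b$ edges from each vertex of $S_2$ to $C$, and deletes all other random edges. Let $b_u\le d/2$ be the number of kept edges at $u\in C$.
- It places a copy of $F$ on $S_1$, and gives each vertex of $S_1$ the same neighbors in $C$ as the corresponding vertex of $S_2$.
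- It places on $C$ a graph with degrees $d-b_u$.

The last graph exists by Lemma A.1, applied to the empty graph on $C$ with $D=\Delta=d$. Indeed, the required degrees lie in $[d/2,d]$, their sum $d(k-K)-bK$ is even, and $d=o(|C|)$.

Now $G[S]$ is $d$-regular, so this is a valid instance. Exchanging $S_1$ and $S_2$ is an automorphism of $G$ that maps $S$ to $S'=C\cup S_2$. Every $k$-set $\mathcal Q$ satisfies
$$|\mathcal Q\cap S|+|\mathcal Q\cap S'|\le|\mathcal Q|+|C|=2k-K.$$
So at most one of the two intersections exceeds $k-K/2$. On the event above they have the same distribution. The claim follows with $\varepsilon=\eta/3$. ∎

## A Proof of Lemma 3.3

We begin with a standard switching argument.

**Lemma A.1.** *Let $H_0$ be a graph on at least $20(D+1)$ vertices, and let $\Delta>0$. Let $f_u\in[\Delta/2,2\Delta]$ be integers with even sum such that $\deg_{H_0}(u)+f_u\le D$ for all $u$. Then there is a graph on the same vertices, edge-disjoint from $H_0$, with degrees $f_u$.*

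*Proof.* Among the graphs that are edge-disjoint from $H_0$ and have degrees at most $f_u$, let $H_1$ have the most edges. Call $u$ *deficient* if $\deg_{H_1}(u)<f_u$. By maximality, the deficient vertices form a clique in $H_0\cup H_1$, so there are at most $D+1$ of them. Hence $H_1$ has at least $19(D+1)\Delta/4$ edges.

Suppose that a deficient vertex exists. By parity, there are deficient vertices $u,u'$ that are either distinct, or equal with deficiency at least two. At most $4(D+1)\Delta$ edges of $H_1$ meet the closed neighborhoods of $u$ and $u'$ in $H_0\cup H_1$. So some edge $vv'$ of $H_1$ avoids both neighborhoods. Replacing it by $uv$ and $u'v'$ contradicts maximality. ∎

*Proof of Lemma 3.3.* Let $f_u=D-\deg_{H_0}(u)$, let $\bar f$ be the average of the $f_u$, and let $\zeta_u=f_u-\bar f$. Then $\bar f=(1+o(1))\sqrt D\log^3N$ and $\zeta_u=O(\sqrt D\log N)$. Put $\Delta=\sqrt D/\log N$. Form $H_1$ by including each non-edge $uv$ of $H_0$ independently with probability
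$$\pi_{uv}=\frac{\bar f-\Delta+\zeta_u+\zeta_v}{N-D}\in(0,1).$$

A vertex $u$ has $N-D+f_u-1$ non-neighbors. Since $\sum_v\zeta_v=0$, the sum of $\zeta_v$ over these non-neighbors is $O(D^{3/2}\log N)$. The expected degree of $u$ in $H_1$ is therefore
$$f_u-\Delta+O\Big(\frac{\bar f^{\,2}+D^{3/2}\log N}N\Big)=f_u-\Delta+o(\Delta).$$
By the Chernoff and matrix Bernstein inequalities, with high probability every degree in $H_1$ is $f_u-\Delta+o(\Delta)$, and
$$\|A_{H_1}-\mathbb EA_{H_1}\|=O\Big(\sqrt{\bar f\log N}\Big)=o(\sqrt D).$$

Let $\pi$ be the matrix given by the formula for $\pi_{uv}$ on all pairs, including the diagonal. Then $\Gamma\pi\Gamma=0$. The matrix $\pi-\mathbb EA_{H_1}=\pi\circ(I+A_{H_0})$ is symmetric and nonnegative, with row sums $O(D\bar f/N)=o(\sqrt D)$. Hence $\|\Gamma A_{H_1}\Gamma\|=o(\sqrt D)$.

Each vertex of $H_0\cup H_1$ lacks $(1+o(1))\Delta$ edges, and these numbers have even sum because $ND$ is even. Lemma A.1 supplies the missing edges as a graph of norm at most $2\Delta=o(\sqrt D)$. The resulting graph $H$ is $D$-regular, so $A_H-\frac DNJ=\Gamma A_H\Gamma$. The triangle inequality completes the proof. ∎

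## B Comparing with the basic SDP

The relaxation in [KL20] has a vector $X_u$ for each vertex and a unit vector $X_0$. It maximizes $\sum_{uv\in E}\langle X_u,X_v\rangle$ subject to
$$\sum_u\|X_u\|^2=k,\qquad\sum_v\langle X_u,X_v\rangle\le k\|X_u\|^2,$$
$$0\le\langle X_u,X_v\rangle\le\|X_u\|^2\le1,\qquad\langle X_u,X_0\rangle=\|X_u\|^2.$$
The following solution adapts the familiar construction from radial functions on the regular tree; see [Nil91, CGHV15].

**Proposition B.1.** *Suppose that $G[U]$ is a vertex-transitive $D$-regular graph, and that $2D^j\le k<N$ for an integer $j\ge1$. Then this relaxation has a feasible solution with $X_u=0$ on $S$ and*
$$\sum_{v:\,uv\in E}\langle X_u,X_v\rangle\ge\Big(1-\frac kN\Big)\,2\cos\Big(\frac\pi{j+2}\Big)\sqrt q\;\|X_u\|^2\qquad\text{for all }u\in V.$$

*Proof.* Let $\mu=2\cos(\frac\pi{j+2})\sqrt q$. On the rooted $D$-regular tree, take the nonnegative unit vector $f$ that is constant on each level, and whose norms on levels $0,\dots,j$ form the Perron vector of the path on $j+1$ vertices. Its Rayleigh quotient is at least $\mu$, and its support has size at most $2D^j$.

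For $v\in U$, identify the vertices of the tree with the non-backtracking walks from $v$ in $G[U]$. Let $\varphi_v(u)$ be the norm of $f$ on the walks that end at $u$. Then $\|\varphi_v\|=1$ and $(\mathbf 1^T\varphi_v)^2\le2D^j$. The tree edges above any one edge of $G[U]$ form a matching, so the Cauchy–Schwarz inequality gives $\varphi_v^TA_{G[U]}\varphi_v\ge\mu$.

The matrix $Y_0=\sum_v\varphi_v\varphi_v^T$ is nonnegative, positive semidefinite, and invariant under the automorphisms of $G[U]$. By transitivity, it has unit diagonal and constant row sums $\rho\le2D^j\le k$. For the same reason, its entries on the edges at any vertex sum to at least $\mu$.

Let $\omega=(k-\rho)/(N-\rho)\in[0,k/N]$ and $Y_1=(1-\omega)Y_0+\omega J$. Then $Y_1$ is nonnegative and positive semidefinite, with unit diagonal and row sums $k$. Choose $(X_u)_{u\in U}$ with Gram matrix $\frac kNY_1$, and let $X_0=\frac1k\sum_{u\in U}X_u$. The row sums give $\langle X_u,X_0\rangle=k/N=\|X_u\|^2$ and $\|X_0\|=1$. The other constraints and the claimed inequality follow from the listed properties of $Y_0$ and $Y_1$. ∎

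In the polynomial regime, this solution has value above $kd/2$ whenever $\tau<2\cos\frac\pi{j+2}$. It then also satisfies the degree-two analogue of constraint (3). Consider a vertex-transitive Ramanujan host, such as a non-bipartite graph from [LPS88], with $\alpha>j\beta$. Throughout the range
$$\frac{t_\ell(2)}{1-\delta}<\tau<2\cos\frac\pi{j+2},$$
the planted solution is not optimal for the basic SDP, while SDP 1.8 recovers it exactly. For fixed $\alpha$, this range approaches $1<\tau<2$ as $\beta,\delta\to0$, when $j$ is taken as large as allowed.
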